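\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the effective single-node dynamics of random sequential message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof that a node of the random sequential message passing algorithm of \c{C}akmak and Opper is driven, in the large system limit, by a Gaussian process without memory terms. We sample the limiting dynamics first, and then rotate the random matrix so that this sample almost solves the algorithm. The two-time correlations and the de Almeida--Thouless criterion for convergence follow. On the critical line itself the algorithm still converges, but only algebraically.
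\end{abstract}

\maketitle

Approximate message passing (AMP) algorithms solve the Thouless--Anderson--Palmer (TAP) equations of densely connected models by iteration. For large random systems their dynamics often reduces to that of a single node driven by Gaussian noise \cite{Bolthausen,Bayati}. For rotation invariant matrices the reduction is particularly simple when the matrix has zero trace and the nonlinearity has zero mean slope \cite{Ma,Rangan,Takeuchi,CO19}. \c{C}akmak and Opper \cite{CO21} found that this remains so when only a random fraction of the nodes is updated at each step. They also identified the boundary of convergence with the de Almeida--Thouless (AT) line \cite{AT}. Their derivation, extended to teacher-student models in Ref.~\cite{CLO}, rests on the nonrigorous dynamical functional theory of Ref.~\cite{OCW}.

Rigorous results of this kind have been obtained in three ways. One can condition the matrix on the past iterates and follow their empirical law by induction \cite{Rangan,Takeuchi,Fan,FanWu}. One can expand polynomial iterations in diagrams \cite{WZF,Gorini}. Or one can rewrite the iteration without its Haar matrix, using Lu's Householder dice \cite{Lu}, and compare the rewritten dynamics with the mean-field one \cite{CYFCL}. In each case the work lies in analyzing the true iterates, whose components are dependent.

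In this paper we avoid that analysis. We sample $N$ independent copies of the claimed limit and \emph{build the matrix around them}, by rotating one list of almost orthonormal vectors onto another. The only limit theorem needed is the law of large numbers, and no covariance matrix has to be nonsingular. Two ingredients are borrowed. Evaluating the matrix along a comparison process, and finishing with a Lipschitz estimate, is the strategy of Reeves \cite{Reeves}, whose coupling is specific to Gaussian matrices. Sampling a Haar matrix one vector at a time goes back to Refs.~\cite{Stewart,DS}, and its adaptive two-sided form underlies Ref.~\cite{Lu}. The contribution here is the matching of the two lists in Eq.~\eqref{lists} below, neither of which involves the true iterates.

We work in the setting of Ref.~\cite{CO21}. An Ising model with $N$ spins has a field $h$ and a symmetric coupling matrix $\bm J$ whose law is invariant under conjugation by orthogonal matrices. Its spectral distribution converges in probability to a fixed law with upper edge $\lambda_+$, Green's function ${\rm G}$ and R-transform ${\rm R}(\omega)={\rm G}^{-1}(\omega)-1/\omega$. Put $\Th(x)\doteq\tanh(h+x)$, let $u$ be standard normal, and let $\chi$ and $\sigma$ solve
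\begin{equation}
\chi=\E[\Th'(\sigma u)],\qquad \sigma^2=(1-\chi){\rm R}'(\chi),
\end{equation}
with $\lambda\doteq{\rm G}^{-1}(\chi)>\lambda_+$. We make explicit the tacit assumption that, with probability tending to one, the eigenvalues of $\bm J$ keep a fixed distance from $\lambda$. This holds whenever there are no outliers, as in the Sherrington--Kirkpatrick (SK) and random orthogonal models.

The TAP equations for the magnetizations $\Th(\bm\gamma)$ read $\bm\gamma=\bm Af(\bm\gamma)$, where functions act componentwise and
\begin{equation}
f(x)\doteq\frac{\Th(x)}{\chi}-x,\qquad
\bm A\doteq\frac{(\lambda{\bf I}-\bm J)^{-1}}{\chi}-{\bf I}.
\end{equation}
The algorithm is
\begin{subequations}\label{alg}
\begin{align}
\bm\phi^{(k)}&=\bm Af(\bm\gamma^{(k-1)}),\\
\bm\gamma^{(k)}&=\bm\gamma^{(k-1)}+\bm P^{(k)}[\bm\phi^{(k)}-\bm\gamma^{(k-1)}].
\end{align}
\end{subequations}
The entries of $\bm\gamma^{(0)}$ are $\mathcal N(0,\sigma^2)$. The matrix $\bm P^{(k)}$ is diagonal, with entries $p_i^{(k)}\in\{0,1\}$ that equal one with probability $\eta\in(0,1]$. All these entries are independent of each other and of $\bm A$.

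Our proof applies to any Lipschitz function $f$ and any symmetric rotation invariant $\bm A$, with operator norm $\|\bm A\|_\op$ bounded in probability, such that
\begin{subequations}\label{hyp}
\begin{align}
\tfrac1N\tr\bm A&\to0, & \tfrac1N\tr\bm A^2&\to c,\label{hypA}\\
\E[f'(\sigma u)]&=0, & c\,\E[f(\sigma u)^2]&=\sigma^2.\label{hypf}
\end{align}
\end{subequations}
Here and below, limits as $N\to\infty$ are in probability. In the Ising case the left column is immediate, and $c=-{\rm G}'(\lambda)/\chi^2-1$. Hence
\begin{equation}
{\rm R}'(\chi)=\frac1{{\rm G}'(\lambda)}+\frac1{\chi^2}=\frac{c}{(1+c)\chi^2}.\label{Rprime}
\end{equation}
Since $\E[\Th(\sigma u)^2]=1-\chi$ and $\E[\sigma u\,\Th(\sigma u)]=\sigma^2\chi$, we get $c\,\E[f(\sigma u)^2]=c(1-\chi)/\chi^2-c\sigma^2=\sigma^2$, as required. We take $\sigma>0$, and so $c>0$. (If $\sigma=0$, then $cf(0)^2=0$ and all iterates vanish in the limit.)

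The limit to be established is the \emph{effective process}
\begin{subequations}\label{eff}
\begin{align}
\gamma^{(k)}&=\gamma^{(k-1)}+p^{(k)}[\phi^{(k)}-\gamma^{(k-1)}],\label{effa}\\
\E[\phi^{(k)}\phi^{(k')}]&=c\,\E[f(\gamma^{(k-1)})f(\gamma^{(k'-1)})].\label{effb}
\end{align}
\end{subequations}
Here $\{\phi^{(k)}\}_{k\ge1}$ is a centered Gaussian process, independent of $\gamma^{(0)}\sim\mathcal N(0,\sigma^2)$ and of the Bernoulli$(\eta)$ variables $p^{(k)}$, which are themselves all independent. These equations fix the law recursively in time.

For vectors we use the normalized product $\langle\bm x,\bm y\rangle\doteq\bm x^\top\bm y/N$ and its norm $\|\cdot\|$. We write $\bm x\simeq\bm y$ if $\|\bm x-\bm y\|\to0$. The following statement contains the main result of Ref.~\cite{CO21}, Eqs.~(16) and (17) there.

\begin{theorem}\label{main}
Fix $\eta$ and $K$. The algorithm \eqref{alg} can be coupled with vectors $\tilde{\bm\gamma}^{(k)},\tilde{\bm\phi}^{(k)}$ so that the $N$ trajectories $\{\tilde\gamma_i^{(k)},\tilde\phi_i^{(k)},p_i^{(k)}\}_k$ are independent copies of the effective process, and
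\begin{equation}
\bm\phi^{(k)}\simeq\tilde{\bm\phi}^{(k)},\qquad
\bm\gamma^{(k)}\simeq\tilde{\bm\gamma}^{(k)},\qquad k\le K.\label{close}
\end{equation}
In particular, the trajectory of any fixed node converges in law to the effective process.
\end{theorem}

The proof has four steps. First, we construct one copy of the effective process. Take $\gamma^{(0)}$, the $p^{(k)}$ and standard normal variables $z_1,z_2,\ldots$, all independent. Suppose that $\gamma^{(0)},\ldots,\gamma^{(k-1)}$ have been defined. The Gram--Schmidt procedure in $L^2$ turns $f(\gamma^{(0)}),\ldots,f(\gamma^{(k-1)})$ into random variables $w_1,\ldots,w_k$, where $w_l\doteq0$ if step $l$ gives no new direction. With $L_{kl}\doteq\E[f(\gamma^{(k-1)})w_l]$, we expand $f(\gamma^{(k-1)})$ and define $\phi^{(k)}$ by
\begin{equation}
f(\gamma^{(k-1)})=\sum_{l\le k}L_{kl}w_l,\quad
\phi^{(k)}\doteq\sqrt c\sum_{l\le k}L_{kl}z_l.\label{expand}
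\end{equation}
Then \eqref{effa} defines $\gamma^{(k)}$, and \eqref{effb} holds by construction. An index $l$ with $w_l=0$ has $L_{kl}=0$ for all $k$, so we delete it from all sums and lists. Note that $w_k$ depends only on $\gamma^{(0)}$, the $p$'s and the $z_l$ with $l<k$.

Put $\phi^{(0)}\doteq\gamma^{(0)}$, and let $\tau_k$ be the last time $l\le k$ with $p^{(l)}=1$, or zero if there is none. Then
\begin{equation}
\gamma^{(k)}=\phi^{(\tau_k)},\label{last}
\end{equation}
and $\tau_k$ is independent of the Gaussian variables. By \eqref{effb}, \eqref{hypf} and induction, every $\phi^{(k)}$ and $\gamma^{(k)}$ is therefore $\mathcal N(0,\sigma^2)$. Gaussian integration by parts gives
\[
\E[z_lf(\phi^{(j)})]=\E[z_l\phi^{(j)}]\,\E[f'(\sigma u)]=0
\]
for all $j$ and $l$. By \eqref{last}, each $z_l$ is thus orthogonal to each $f(\gamma^{(k)})$, and hence to each $w_k$. So \emph{the variables $w_1,z_1,\ldots,w_K,z_K$ are orthonormal}.

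Second, we build the matrix. Let $N>2K$. Stack $N$ independent copies of the above construction into vectors $\bm w_k,\bm z_k,\tilde{\bm\gamma}^{(k)},\tilde{\bm\phi}^{(k)}$ and diagonal matrices $\bm P^{(k)}$. Independently, draw a matrix $\bm B$ with the law of $\bm A$, and independent standard Gaussian vectors $\bm\xi_1,\ldots,\bm\xi_K$. Consider the two lists
\begin{equation}
\begin{array}{ccccc}
\bm\xi_1,&\bm B\bm\xi_1/\sqrt c,&\ldots,&\bm\xi_K,&\bm B\bm\xi_K/\sqrt c\,;\\[3pt]
\bm w_1,&\bm z_1,&\ldots,&\bm w_K,&\bm z_K.
\end{array}\label{lists}
\end{equation}
Both Gram matrices tend to the identity. For the lower list this is the law of large numbers. For the upper list it follows from \eqref{hypA}: given $\bm B$, the product $\langle\bm\xi_k,\bm B^n\bm\xi_l\rangle$, $n=0,1,2$, has mean $\delta_{kl}\tr\bm B^n/N$ and variance at most $2\|\bm B^n\|_\op^2/N$.

Apply Gram--Schmidt to each list from left to right. (A vector that lies in the span of its predecessors is first replaced by the first coordinate vector that does not.) This gives orthonormal lists $\bm a_1,\ldots,\bm a_m$ (upper) and $\bm b_1,\ldots,\bm b_m$ (lower), with $m\le2K$. The Gram--Schmidt coefficients are continuous functions of the Gram matrix near the identity, so each vector moves by an amount that tends to zero. Given everything so far, draw $\bm O$ uniformly among the orthogonal matrices with $\bm O\bm a_j=\bm b_j$ for all $j$, and \emph{define}
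\[
\bm A\doteq\bm O\bm B\bm O^\top.
\]
We have $\bm O\bm\xi_k\simeq\bm w_k$ and $\bm O\bm B\bm\xi_k\simeq\sqrt c\,\bm z_k$. As $\|\bm A\|_\op=\|\bm B\|_\op$ is bounded in probability,
\[
\bm A\bm w_k\simeq\bm A\bm O\bm\xi_k=\bm O\bm B\bm\xi_k\simeq\sqrt c\,\bm z_k.
\]
The two expansions in \eqref{expand} now give
\begin{equation}
\bm Af(\tilde{\bm\gamma}^{(k-1)})\simeq\tilde{\bm\phi}^{(k)},\qquad k\le K.\label{almost}
\end{equation}

Third, we check that this $\bm A$ has the correct law. The reason is that \emph{each column of \eqref{lists} contains one fresh Gaussian vector}. Let the $\sigma$-field $\F_0$ be generated by $\bm B$, $\tilde{\bm\gamma}^{(0)}$ and all $\bm P^{(k)}$. Let $\F_j$ be generated by $\F_0$ and the first $j$ of the vectors $\bm\xi_1,\bm z_1,\bm\xi_2,\bm z_2,\ldots$. Then $\F_{j-1}$ determines the first $j-1$ columns and one entry of column $j$, namely $\bm w_k$ or $\bm B\bm\xi_k/\sqrt c$. The other entry is standard Gaussian and independent of $\F_{j-1}$. Thus, given $\F_{j-1}$, one of $\bm a_j,\bm b_j$ is fixed, and the other is uniform among the unit vectors orthogonal to its predecessors.

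Let $S_j$ be the set of orthogonal matrices that map $\bm a_i$ to $\bm b_i$ for all $i\le j$. It is a coset of the compact group $H_j$ of orthogonal matrices that fix $\bm b_1,\ldots,\bm b_j$. Its uniform law $\nu_j$ is the only probability law on $S_j$ that is invariant under left multiplication by $H_j$. We claim that
\begin{equation}
\E[\nu_j\,|\,\F_{j-1}]=\nu_{j-1}.\label{mart}
\end{equation}
Condition on $\F_{j-1}$, and suppose that $\bm a_j$ is the fixed vector. Left multiplication by $\bm U\in H_{j-1}$ changes $\nu_j$ only by replacing $\bm b_j$ with $\bm U\bm b_j$, which has the same distribution as $\bm b_j$. The average of $\nu_j$ is therefore an $H_{j-1}$-invariant law on $S_{j-1}$, so it equals $\nu_{j-1}$. If $\bm b_j$ is the fixed vector, apply the same argument to the transposed matrices, for which the two lists exchange roles. This proves \eqref{mart}.

Given $\F_m$, the law of $\bm O$ is $\nu_m$. By \eqref{mart}, its law given $\F_0$ is $\nu_0$, the Haar measure. So $\bm O$ is independent of $\F_0$. By rotation invariance, $\bm A$ has the same law as $\bm B$ and is independent of $\tilde{\bm\gamma}^{(0)}$ and the $\bm P^{(k)}$, as required.

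Fourth, we run the algorithm with this $\bm A$, these $\bm P^{(k)}$ and $\bm\gamma^{(0)}\doteq\tilde{\bm\gamma}^{(0)}$. Suppose that $\bm\gamma^{(k-1)}\simeq\tilde{\bm\gamma}^{(k-1)}$. Since $f$ is Lipschitz and $\|\bm A\|_\op$ is bounded in probability, \eqref{almost} yields
\[
\bm\phi^{(k)}=\bm Af(\bm\gamma^{(k-1)})\simeq\bm Af(\tilde{\bm\gamma}^{(k-1)})\simeq\tilde{\bm\phi}^{(k)}.
\]
Both systems update the same nodes, so $\bm\gamma^{(k)}\simeq\tilde{\bm\gamma}^{(k)}$. This proves \eqref{close}. Finally, the law of the algorithm is invariant under permutations of the nodes. A fixed node thus has the same law as a uniformly chosen one, and at a uniformly chosen node the two trajectories differ by $o(1)$ in probability, by \eqref{close}. The proof of Theorem~\ref{main} is complete.\hfill$\square$

\medskip
We now derive the consequences of the theorem for the Ising model. By \eqref{close} and the law of large numbers,
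\[
\langle\bm\gamma^{(k)},\bm\gamma^{(k')}\rangle\to\C_\gamma^{(k,k')}\doteq\E[\gamma^{(k)}\gamma^{(k')}],
\]
and likewise for $\C_\phi^{(k,k')}$. If $\|\bm A\|_\op$ is bounded by a constant, the expectations converge too, because the norm of each iterate is then at most a constant times $1+\|\bm\gamma^{(0)}\|$. (For the SK model, rare eigenvalues near $\lambda$ make $\E[\tr\bm A^2]$ infinite, so the limit has to be read in probability.)

Let $g(x)\doteq c\,\E[f(\phi_1)f(\phi_2)]$, where $(\phi_1,\phi_2)$ is centered Gaussian with variances $\sigma^2$ and covariance $x$. Conditioning on the update times in \eqref{last} gives, for $k,k'\ge0$,
\begin{subequations}\label{two}
\begin{align}
\C_\gamma^{(k,k')}&=\E\big[\C_\phi^{(\tau_k,\tau_{k'})}\big],\\
\C_\phi^{(k+1,k'+1)}&=\E\big[g\big(\C_\phi^{(\tau_k,\tau_{k'})}\big)\big].
\end{align}
\end{subequations}
Together with $\C_\phi^{(0,k)}=\sigma^2\delta_{0k}$, these determine all two-time covariances. They should be used in place of Eqs.~(18)--(21) of Ref.~\cite{CO21}, which do not account for the dependence between $\tau_k$ and $\tau_{k'}$. For instance, $\C_\gamma^{(2,1)}=(1-\eta)\sigma^2+\eta^2\C_\phi^{(2,1)}$, which exceeds the value given by Eq.~(21) there by $2\eta(1-\eta)^2\sigma^2$.

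The long-time equations of Ref.~\cite{CO21} are not affected. Indeed, $\tau_{k'}\to\infty$ almost surely as $k'\to\infty$, while $\tau_k\le k$. By induction on $k$ and bounded convergence, the limits $\C_{\gamma,\phi}^{(k)}\doteq\lim_{k'\to\infty}\C_{\gamma,\phi}^{(k,k')}$ exist, with $\C_\phi^{(0)}=0$ and
\begin{equation}
\C_\gamma^{(k)}=\E\big[\C_\phi^{(\tau_k)}\big],\qquad
\C_\phi^{(k+1)}=\E\big[g\big(\C_\phi^{(\tau_k)}\big)\big].\label{one}
\end{equation}
So $\C_\gamma^{(0)}=0$ and $\C_\phi^{(1)}=g(0)$. For $k\ge1$, conditioning on $p^{(k)}$ gives
\begin{subequations}\label{rec}
\begin{align}
\C_\gamma^{(k)}&=(1-\eta)\,\C_\gamma^{(k-1)}+\eta\,\C_\phi^{(k)},\\
\C_\phi^{(k+1)}&=(1-\eta)\,\C_\phi^{(k)}+\eta\,g\big(\C_\phi^{(k)}\big).
\end{align}
\end{subequations}

Convergence of the algorithm is measured by
\[
\Delta^{(k)}\doteq\lim_{k'\to\infty}\lim_{N\to\infty}\|\bm\gamma^{(k)}-\bm\gamma^{(k')}\|^2
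=2\big(\sigma^2-\C_\gamma^{(k)}\big).
\]
We analyze it by the convexity argument used for parallel updates in Refs.~\cite{Bolthausen,CO19}. Mehler's formula gives $g(x)=c\sum_{n\ge0}f_n^2(x/\sigma^2)^n$, where the $f_n$ are the coefficients of $f(\sigma u)$ in the orthonormal Hermite basis. Since $f$ is not affine and has bounded first and second derivatives, $g$ is nonnegative, strictly increasing, strictly convex and $C^2$ on $[0,\sigma^2]$. Moreover $g(\sigma^2)=\sigma^2$, and
\[
\kappa\doteq g'(\sigma^2)=c\,\E[f'(\sigma u)^2]=c\left(\frac{\E[\Th'(\sigma u)^2]}{\chi^2}-1\right).
\]
By \eqref{Rprime},
\begin{equation}
1-\kappa=(1+c)\left(1-{\rm R}'(\chi)\,\E[\Th'(\sigma u)^2]\right).
\end{equation}
Thus $\kappa<1$ is the AT stability condition for rotation invariant couplings \cite{AT,MPR,CO19}.

Put $d_k\doteq\sigma^2-\C_\phi^{(k)}$ and $D(x)\doteq\sigma^2-g(\sigma^2-x)$. The function $D$ maps $[0,\sigma^2]$ into itself and is increasing and strictly concave, with $D(0)=0$, $D'(0)=\kappa$ and $D(\sigma^2)=d_1>0$. Hence $d_1x/\sigma^2\le D(x)\le\kappa x$. By \eqref{one} we have $\Delta^{(k)}=2\,\E[d_{\tau_k}]$ and $d_{k+1}=\E[D(d_{\tau_k})]$, so
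\begin{equation}
\frac{2}{\kappa}\,d_{k+1}\le\Delta^{(k)}\le\frac{2\sigma^2}{d_1}\,d_{k+1}.\label{sandwich}
\end{equation}
It remains to study $d_{k+1}=(1-\eta)d_k+\eta D(d_k)$, $k\ge1$.

If $\kappa>1$, then $D$ has a fixed point $d_*>0$, and monotonicity gives $d_k\ge d_*$ for all $k$. If $\kappa\le1$, then $0<D(x)<x$ for $x>0$, so $d_k$ is positive and decreases to zero. In that case, with $\rho\doteq1-\eta(1-\kappa)$,
\[
d_{k+1}/d_k=\rho-\tfrac12\eta\,g''(\sigma^2)\,d_k+o(d_k).
\]
For $\kappa<1$ the terms $d_k\le d_1\rho^{k-1}$ are summable, so $d_k/\rho^k$ has a positive limit. For $\kappa=1$ we get $1/d_{k+1}-1/d_k\to\eta g''(\sigma^2)/2>0$. Writing $\asymp$ for a ratio bounded between two positive constants, we conclude that
\begin{equation}
\Delta^{(k)}\asymp
\begin{cases}
[1-\eta(1-\kappa)]^k,&\kappa<1,\\
1/k,&\kappa=1,\\
1,&\kappa>1.
\end{cases}\label{rates}
\end{equation}
For every $\eta$, the strict AT inequality is therefore necessary and sufficient for exponential convergence, and convergence as such holds if and only if $\kappa\le1$. This is the criterion of Ref.~\cite{CO21}, except on the line $\kappa=1$, which is counted there as nonconvergent. Convergence on the line agrees with Bolthausen's result for the SK model \cite{Bolthausen}.

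For rare updates, let $\eta\to0$ with $\eta k\to t$, after $N\to\infty$. The recursions \eqref{rec} are the Euler scheme with step $\eta$ for
\begin{equation}
\dot{\C}_\gamma=\C_\phi-\C_\gamma,\qquad
\dot{\C}_\phi=g(\C_\phi)-\C_\phi,
\end{equation}
with $\C_\gamma(0)=0$ and $\C_\phi(0)=g(0)$. The scheme converges because $g$ is Lipschitz. The constants in \eqref{sandwich} do not depend on $\eta$, so $\Delta(t)\asymp d(t)\doteq\sigma^2-\C_\phi(t)$. For $\kappa<1$ we have $0<d(t)\le d_1e^{-(1-\kappa)t}$ and $\dot d/d=-(1-\kappa)+O(d)$. Integration gives the rate stated in Ref.~\cite{CO21},
\begin{equation}
\Delta(t)\asymp e^{-(1-\kappa)t}.
\end{equation}

We have obtained the effective single-node dynamics from a single rotation. The role of the conditions \eqref{hyp} is visible in the proof: those on the matrix make the upper list in \eqref{lists} asymptotically orthonormal, and those on the nonlinearity do the same for the lower list. Response functions and memory terms never have to be introduced.

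As in Ref.~\cite{CO21}, the number of iterations is held fixed while $N\to\infty$. The joint limit $\eta=1/N$ with a number of iterations proportional to $N$, which is left there as a conjecture, is not treated here.

\end{document}
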